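# Estimating the Error of the Best Lipschitz or Piecewise Predictor with Õ(1/ε²) Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluating one fixed predictor to accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-2})$ labels. We ask how many labels it takes to evaluate the *best* predictor in a large class, when the labels can be requested from an unlabeled pool. For $L$-Lipschitz regression on the line, Backurs, Blum and Gupta gave a bound of $O(\varepsilon^{-6}\log(1/\varepsilon))$, independent of $L$. We show that $O(\varepsilon^{-2}\log^4(1/\varepsilon))$ non-adaptive labels suffice, for every distribution and every bounded convex Lipschitz loss. This is optimal up to the logarithmic factor, and it extends to arbitrary convex penalties on the increments of the predictor. We also obtain the rate $\tilde O(\varepsilon^{-2})$ without convexity, for every dynamic program with a bounded number of states. This covers multiclass piecewise-constant classifiers with many pieces, and the distance to any bounded-width branching program. Both results split the optimal loss into terms for individual strata and terms for the interfaces between them. An interface term turns out to be about as cheap to estimate as a mean, however long the intervals it joins.

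## 1 Introduction

Before paying to label a training set, one would like to know how well the intended model class can fit it. This is a single number, the best-in-class error. The usual way to find it is to train a model, which requires the labels whose value is in question. Training on a small subsample does not help: the training error is then too low, and the held-out error is too high.

An unlabeled pool offers another route, because it lets us concentrate labels in a few places. Blum and Hu [7] used this to estimate the error of the best union of intervals with $O(\varepsilon^{-6}\log(1/\varepsilon))$ labels, whatever the number of intervals. Backurs, Blum and Gupta [3] proved the same bound for $L$-Lipschitz regression on $[0,1]$, whatever the value of $L$. Both methods cut the line into blocks, choose some blocks at random, and learn on the chosen blocks.

The weakness of this approach is that its costs multiply. The blocks must be long for the cuts to be harmless. Each block needs many labels for its fit to be accurate, and many blocks are needed for their average to be accurate. The result is a factor of about $\varepsilon^{-4}$ above the cost of evaluating a single predictor. We show that for Lipschitz regression this factor can be reduced to a power of $\log(1/\varepsilon)$. We show the same for predictors that switch many times among any fixed number of labels or models.

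The main technical difficulty is overfitting inside a long block. We avoid it by never estimating the optimal loss of a long block directly. Instead we estimate how much that loss exceeds the sum of the optimal losses of the block's two halves. This *interface term* depends on each half only through a function of the boundary value, and only up to an additive constant. For convex problems, we prove that the bias from overfitting is essentially such a constant, so it cancels. For finite-state problems, we show that an interval either forgets its initial state or splits into problems with fewer states. A multilevel sampling scheme then adds up all the terms.

## 2 Related Work

Kearns and Ron [12] and Balcan et al. [4] studied testing whether a class fits the data perfectly, using fewer labels than learning requires. The latter paper introduced the pool-based model used here. Hanneke and Yang [11] gave such testers for general piecewise functions. Estimating the best error is the harder, tolerant version of the task [17]. It has been studied for monotone functions [5] and for linear models [13].

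Closest to our work are [7] and [3]. To our knowledge, [3] has the best published bound for estimating the error of Lipschitz regression. It uses $O(\varepsilon^{-6}\log(1/\varepsilon))$ labels from a pool of size $O(L\varepsilon^{-4}\log(1/\varepsilon))$. We keep the idea, common to both papers, of cutting the line at a sparse set of places. The difference lies in how we treat the blocks between the cuts.

Our sampling scheme uses known tools. Correcting a cheap proxy separately in each stratum, with labels allocated by stratum size and residual variance, is the technique of Fisch et al. [8], and the allocation goes back to Neyman [16]. Iterating such corrections gives multilevel Monte Carlo [9], which we use in a randomized form [18]. Refining in two directions at once, here block length and accuracy, is as in multi-index Monte Carlo [10]. Our stability bound for convex problems is related to pointwise error bounds for the fused lasso [20], which also reduce to partial sums of noise.

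Finally, regular languages [1] and bounded-width branching programs [15] have non-tolerant testers whose query complexity is independent of the input length. We borrow from Newman [15] the plan of inducting on the width. His dichotomy concerns reachability in a known graph, and gives a polynomial in $1/\varepsilon$ whose degree grows with the width. Ours concerns path costs that must themselves be estimated, and it keeps the degree at two.

## 3 Preliminaries

We write $(s,t]=\{s+1,\dots,t\}$ and $\Lambda(\delta)=\log(e/\delta)$. For a random variable, $\|Z\|=(\mathbb E Z^2)^{1/2}$. For a function or matrix, $\operatorname{osc}(f)=\sup f-\inf f$. Proofs are in Appendix A.

A pool of $n$ examples $(X_t,Y_t)$ is drawn i.i.d. from an unknown distribution. The algorithm sees every $X_t$ and pays for each label $Y_t$ that it requests. Given a class $\mathcal H$ and a loss $\ell$ with values in $[0,1]$, it must estimate
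$$\mathrm{opt}(\mathcal H)=\inf_{h\in\mathcal H}\mathbb E\,\ell(h(X),Y)$$
to within $\varepsilon$, with probability at least $2/3$. If the pool is large, it is enough to estimate the optimal loss on the pool. Our theorems therefore treat the pool and its labels as fixed and arbitrary.

### 3.1 A chain formulation of the best-in-class loss

A *chain* of length $n$ has nonempty state sets $\mathcal V_0,\dots,\mathcal V_n$ and step costs
$$C_t(u,v)=K_t(u,v)+E_t(u,v),\qquad u\in\mathcal V_{t-1},\ v\in\mathcal V_t .$$
The function $K_t\ge0$ is known. The function $E_t$ takes values in $[0,1]$ and is revealed by requesting label $t$. We consider two kinds of chain.

- In a **convex chain**, $\mathcal V_t=[0,1]$, $K_t(u,v)=\rho_t(v-u)$ and $E_t(u,v)=\phi_t(v)$. Each penalty $\rho_t:\mathbb R\to[0,\infty]$ is convex and lower semicontinuous, with $\rho_t(0)=0$. Each loss $\phi_t$ is convex and 1-Lipschitz.
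- In a **chain of width $w$**, $|\mathcal V_t|\le w$ and the $K_t$ are arbitrary finite nonnegative matrices.

Constants in $O(\cdot)$ are universal for convex chains, and depend only on $w$ for chains of width $w$.

For $I=(s,t]$, let $C_I(u,v)$ be the least cost of a path from $u\in\mathcal V_s$ to $v\in\mathcal V_t$. Define $K_I$ in the same way with every $E_t$ set to zero, so that $K_I\le C_I\le K_I+|I|$. Let $F(I)=\min_{u,v}C_I(u,v)$. Our target is $F(0,n]$.

For adjacent intervals $A$ and $B$, the *interface term* is
$$D(A,B)=F(A\cup B)-F(A)-F(B).$$
With $f_A(v)=\min_uC_A(u,v)$ and $\bar f_B(v)=\min_uC_B(v,u)$, we have
$$D(A,B)=\min(f_A+\bar f_B)-\min f_A-\min\bar f_B. \tag{1}$$
If $\hat D$ is obtained by substituting functions $f$ and $\bar f$ into (1), then
$$|\hat D-D(A,B)|\le\operatorname{osc}(f-f_A)+\operatorname{osc}(\bar f-\bar f_B). \tag{2}$$

### 3.2 A multilevel estimate of a sum

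**Definition 1.** A number $z$ that depends on the labels is *$p$-estimable at scale $a$* if:

1. a number within $a$ of $z$ can be computed without labels; and
2. for every $\delta\in(0,1]$, some estimator with $\|\hat z-z\|\le\delta a$ uses $O(\delta^{-2}\Lambda(\delta)^p)$ labels in expectation.

These estimators may be biased, so averaging rough ones does not give an accurate one. We therefore correct each rough estimate, with a small probability, by a finer one.

Let $z_1,\dots,z_m$ have scales $a_1,\dots,a_m$ with sum $a$, and let $J=\lceil\log_2(2/\delta)\rceil$. Let $Z_{i0}$ be the label-free estimate of $z_i$, and let $Z_{ij}$ be its estimate at accuracy $2^{-j}$. Draw independent $\xi_{ij}\sim\mathrm{Bernoulli}(\pi_{ij})$, and set
$$\hat T_t=\sum_{i\le t}\Big(Z_{i0}+\sum_{j=1}^J\frac{\xi_{ij}}{\pi_{ij}}(Z_{ij}-Z_{i,j-1})\Big),\qquad \pi_{ij}=\min\Big\{1,\ 36J\,4^{J-j}\frac{a_i}{a}\Big\}. \tag{3}$$
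An estimate $Z_{ij}$ is computed only if it is needed, and at most once.

**Lemma 1.** *If each $z_i$ is $p$-estimable at scale $a_i$, then $\big\|\max_t|\hat T_t-\sum_{i\le t}z_i|\big\|\le\delta a$. The expected number of labels is $O(\delta^{-2}\Lambda(\delta)^{p+2})$.*

## 4 Stratified estimation of the best-in-class loss

We partition $(0,n]$ into intervals called *strata*, using only the known costs. A stratum should be short enough that its own optimum is easy to estimate. It should also be long enough that a path can change state cheaply while crossing it. Algorithm 1 merges the strata in pairs and estimates the cost of the merges.

> **Algorithm 1: Stratified estimation of $F(0,n]$ at accuracy $\delta$**
>
> 1. Let $R=\lceil\log_2(2/\delta)\rceil$. Cut at every $2^R$-th boundary between strata. Choose the offset that minimizes the sum, over cuts, of the lengths of the two adjacent strata.
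> 2. Let $G_1,G_2,\dots$ be the resulting groups. Replace each $D(G_1\cup\dots\cup G_i,\,G_{i+1})$ by a label-free approximation.
> 3. Arrange the strata of each group in a binary tree of depth at most $R$. Assign $F(S)$ to a leaf $S$, and $D(A,B)$ to a node with children $A$ and $B$.
> 4. Estimate the sum over all nodes by (3), at accuracy $\delta/(R+1)$. Add the terms from step 2.

**Proposition 1.** *Suppose that:*

1. *$F(S)$ is $p$-estimable at scale $|S|$ for each stratum $S$;*
2. *$D(A,B)$ is $p$-estimable at scale $|A|+|B|$ for all adjacent $A,B$;*
3. *if $A$ and $B$ are unions of strata, $A$ ends with stratum $S$, and $B$ begins with stratum $S'$, then $D(A,B)$ can be approximated to within $O(|S|+|S'|)$ without labels.*

*Then Algorithm 1 satisfies $\|\hat F-F(0,n]\|=O(\delta n)$ and uses $O(\delta^{-2}\Lambda(\delta)^{p+4})$ labels in expectation.*

The second condition is the hard one, because $A$ and $B$ can contain many strata.

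### 4.1 Estimation for convex chains

**Theorem 1.** *For every convex chain and $\delta\in(0,1]$, there is a non-adaptive estimator with $\|\hat F-F(0,n]\|\le\delta n$ that uses $O(\delta^{-2}\Lambda(\delta)^4)$ labels in expectation.*

**Corollary 1.** *Let $\mathcal H$ be the $L$-Lipschitz functions from $[0,1]$ to $[0,1]$. Let $\ell$ be convex and 1-Lipschitz in the prediction. For every distribution, $\mathrm{opt}(\mathcal H)$ can be estimated to within $\varepsilon$ using $O(\varepsilon^{-2}\Lambda(\varepsilon)^4)$ non-adaptive labels from a pool of size $O((L+1)\varepsilon^{-2})$.*

The corollary covers the absolute loss and, after rescaling, the squared loss. It rests on the following property of subsampling. Given losses $\phi_0,\dots,\phi_m$ and penalties $\rho_1,\dots,\rho_m$ as in §3.1, and weights $\omega_i\ge0$, let
$$f_\omega(v)=\min\Big\{\sum_{i=0}^m\omega_i\phi_i(g_i)+\sum_{i=1}^m\rho_i(g_i-g_{i-1})\ :\ g\in[0,1]^{m+1},\ g_m=v\Big\}.$$

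**Proposition 2.** *Let the $\omega_i$ be independent, equal to $1/\pi$ with probability $\pi$ and to $0$ otherwise. Then*
$$\|\operatorname{osc}(f_\omega-f_{\mathbf 1})\|\le2\sqrt{(m+1)/\pi}.$$

The difference $f_\omega(v)-f_{\mathbf 1}(v)$ can be of order $m$, since a flexible path can interpolate the subsample. The proposition says that its dependence on $v$ is only as large as the sampling error of an ordinary sum.

**Example 1 (other penalties).** Theorem 1 applies to the optimal objective values of the fused lasso, with $\rho_t(z)=\lambda|z|$, and of first-order smoothing splines, with $\rho_t(z)=\lambda_tz^2$. It also applies to monotone Lipschitz regression. The number of labels does not depend on the regularization parameters.

### 4.2 Estimation for chains of bounded width

Without convexity, several well-separated paths can remain nearly optimal over a long interval. A subsample can overfit them by different amounts, so the bias need not cancel. Our next result handles this by adaptively separating such paths.

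**Theorem 2.** *For every chain of width $w$ and $\delta\in(0,1]$, there is an algorithm that uses $O(\delta^{-2}\Lambda(\delta)^{9(w-1)})$ labels in expectation and returns matrices $\hat C_I$, for all intervals $I$, such that*
$$\Big\|\max_{I,u,v}|\hat C_I(u,v)-C_I(u,v)|\Big\|\le\delta n .$$

To apply it, fix predictors $h_1,\dots,h_w$ and a real-valued score on the inputs. Let $\mathcal H_k$ consist of the rules that divide the range of the score into at most $k+1$ intervals and use one of the $h_j$ on each. Constant predictors give piecewise-constant classification with $w$ classes. General predictors give rules for routing inputs among $w$ models.

**Corollary 2.** *For every distribution, every loss in $[0,1]$ and every $k\ge1$, $\mathrm{opt}(\mathcal H_k)$ can be estimated to within $\varepsilon+3/k$ using $O(\varepsilon^{-2}\Lambda(\varepsilon)^{9w})$ labels from a pool of size $O(k\varepsilon^{-2}\Lambda(\varepsilon))$. In particular, the same bounds give accuracy $\varepsilon$ whenever $k\ge6/\varepsilon$.*

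**Example 2 (distance to a branching program).** Consider a layered automaton of width $w$ that accepts some word of length $n$. Let $\mathcal V_0$ and $\mathcal V_n$ be its initial and accepting states. Set $K_t(u,v)=0$ if some letter leads from $u$ to $v$, and $2n$ otherwise. Set $E_t(u,v)=0$ if the input letter $y_t$ does so, and $1$ otherwise. Then $F(0,n]$ is the Hamming distance from $y$ to the accepted language. Theorem 2 estimates it to within $\varepsilon n$ with $\tilde O(\varepsilon^{-2})$ queries. This includes every fixed regular language.

## 5 Lower bounds

The power of $\varepsilon$ in both corollaries is optimal, by the standard bound for estimating the bias of a coin.

**Proposition 3.** *Let $\varepsilon\le1/12$. Estimating $\mathrm{opt}(\mathcal H)$ to within $\varepsilon$ requires $\Omega(\varepsilon^{-2})$ labels, for any pool size. This holds for $L$-Lipschitz regression with the absolute loss, for every $L$. It also holds for piecewise-constant classification, for every $k$ and every $w\ge2$.*

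One might hope that a union bound would make the dependence on $w$ in Theorem 2 logarithmic. In fact, no bound polynomial in $1/\varepsilon$ and $\log w$ is possible.

**Proposition 4.** *For every $\gamma>0$ there is a constant $c$ such that, for arbitrarily small $\varepsilon$, estimating $F(0,n]$ to within $\varepsilon n$ on chains of width at most $\varepsilon^{-c}$ requires at least $\varepsilon^{-\gamma}$ labels.*

## 6 Conclusion

For Lipschitz regression on the line, estimating the best achievable error takes $\tilde\Theta(\varepsilon^{-2})$ labels. Up to logarithms, this is the cost of evaluating one given predictor. The same rate holds for every convex chain and every chain of bounded width. In both cases, the cost of joining two intervals can be estimated without learning a good predictor on either.

**Limitations.** We do not determine the correct logarithmic factors. The constants in Theorem 2 are far too large for practical use, and its dependence on $w$ is not matched by Proposition 4. For $k<6/\varepsilon$, Corollary 2 retains the extra error $3/k$. We count labels rather than computation, and all of our results need the inputs to be ordered along a line.

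## A Proofs

We use two standard inequalities.

- *Doob's inequality.* Partial sums $M_1,\dots,M_m$ of independent centered variables satisfy $\|\max_t|M_t|\|\le2\|M_m\|$.
- *Contraction* [14, Theorem 4.12]. Let $\epsilon_i$ be independent random signs, let $\psi_i$ be 1-Lipschitz with $\psi_i(0)=0$, and let $\mathcal G$ be a bounded set of vectors. Then $\big\|\sup_{g\in\mathcal G}|\sum_i\epsilon_i\psi_i(g_i)|\big\|\le2\big\|\sup_{g\in\mathcal G}|\sum_i\epsilon_ig_i|\big\|$.

An error of $O(\delta n)$ becomes $\delta n$ on rescaling $\delta$, and we do this without comment.

For real matrices, let $(P\otimes Q)(u,v)=\min_x\{P(u,x)+Q(x,v)\}$, so that $C_{A\cup B}=C_A\otimes C_B$. Define
$$\Delta(P)=\max_{u,u',v,v'}\{P(u,v)+P(u',v')-P(u,v')-P(u',v)\}.$$
This is the additive form of Birkhoff's projective diameter [6]. It equals the largest oscillation of a difference of two rows, and also of two columns.

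**Lemma A.1.**

*(a) We have $\operatorname{osc}(\hat P\otimes\hat Q-P\otimes Q)\le\operatorname{osc}(\hat P-P)+\operatorname{osc}(\hat Q-Q)$ and $|\Delta(\hat P)-\Delta(P)|\le2\operatorname{osc}(\hat P-P)$.*

*(b) If $\alpha\le P(u',\cdot)-P(u,\cdot)\le\beta$, then the same holds for $P\otimes Q$. In particular, $\Delta(P\otimes Q)\le\Delta(P)$.*

*(c) Any row of $Q$ or $P\otimes Q$ differs from any row of $Q$ by a vector of oscillation at most $\Delta(Q)$. Any column of $P$ or $P\otimes Q$ differs from any column of $P$ by a vector of oscillation at most $\Delta(P)$.*

*Proof.* The product $\otimes$ is monotone in each argument and commutes with adding constants. This gives (b) and the first part of (a). The second part of (a) follows from the definition of $\Delta$. For (c), write
$$(P\otimes Q)(u,\cdot)-Q(x_0,\cdot)=\min_x\{P(u,x)+Q(x,\cdot)-Q(x_0,\cdot)\}.$$
Each function in the minimum has oscillation at most $\Delta(Q)$, so the minimum does too. The claim for columns follows by transposition. ∎

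### A.1 Proof of Lemma 1

For the analysis, draw all the $Z_{ij}$ in advance, independently of the $\xi_{ij}$. Conditionally on them, $\hat T_t-\sum_{i\le t}Z_{iJ}$ is a partial sum of independent centered variables. Since $\|Z_{ij}-Z_{i,j-1}\|\le3\cdot2^{-j}a_i$, Doob's inequality gives
$$\mathbb E\max_t\Big(\hat T_t-\sum_{i\le t}Z_{iJ}\Big)^2\le4\sum_{i,j}\Big(\frac1{\pi_{ij}}-1\Big)\,9\cdot4^{-j}a_i^2\le\sum_{i,j}\frac{a\,a_i}{J4^{J}}=4^{-J}a^2 .$$
Also $\big\|\sum_i|Z_{iJ}-z_i|\big\|\le2^{-J}a$. The total error is at most $2^{1-J}a\le\delta a$. The expected number of labels is at most
$$\sum_{i,j}\pi_{ij}\cdot O\big(4^j\Lambda(2^{-J})^p\big)=O\big(J^24^J\Lambda(\delta)^p\big).\qquad∎$$

### A.2 Proof of Proposition 1

By the definition of $D$,
$$F(0,n]=\sum_iF(G_i)+\sum_iD(G_1\cup\dots\cup G_i,\,G_{i+1}).$$
The sum of $|S|+|S'|$ over all boundaries is at most $2n$. For the best of the $2^R$ offsets, the sum over cuts is therefore at most $2n/2^R\le\delta n$. By condition 3, step 2 has total error $O(\delta n)$.

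Each $F(G_i)$ is the sum of the values at the nodes of its tree. The scale of a node is its length, and the nodes at a given depth are disjoint. The scales thus sum to at most $(R+1)n$. By Lemma 1, step 4 has error at most $\delta n$ and uses $O(R^2\delta^{-2}\Lambda(\delta)^{p+2})$ labels in expectation. ∎

### A.3 Proof of Proposition 2

**Reduction to the smooth case.** Replace $\rho_i$ by its Moreau envelope $z\mapsto\min_{z'}\{\rho_i(z')+j(z-z')^2\}$. This function is finite, convex, differentiable, nonnegative and zero at zero, and it increases to $\rho_i$ as $j\to\infty$. By compactness, the corresponding $f_\omega$ converge pointwise. Oscillation is lower semicontinuous under pointwise limits, so it suffices to treat finite differentiable penalties.

Extend each $\phi_i$ to $\mathbb R$ with slope $-1$ left of $0$ and slope $1$ right of $1$. It remains convex and 1-Lipschitz. Clamping a path to $[0,1]$ moves each increment toward zero without changing its sign, so it increases no loss and no penalty. We may therefore minimize over all real paths.

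Finally, replace $\phi_i(v)$ by its average over $[v-\gamma,v+\gamma]$, where $\gamma\le1$. The average is convex, differentiable and 1-Lipschitz, and it converges uniformly to $\phi_i$ as $\gamma\to0$. Minimizers still exist, because clamping to $[-1,2]$ does not increase the cost. It suffices to prove the bound in this setting.

**Comparison of two optimal paths.** Fix $v\in(0,1)$. Let $g$ be an optimal path for $f_{\mathbf 1}(v)$, chosen independently of $\omega$. Let $\tilde g$ be optimal for $f_\omega(v)$. Put $q_0=0$ and $q_i=\rho_i'(g_i-g_{i-1})$ for $1\le i\le m$.

The convex function $f_{\mathbf 1}$ is bounded above by the differentiable function obtained by varying only $g_m$, with equality at $v$. Hence it is differentiable at $v$, with derivative $q_{m+1}:=q_m+\phi_m'(v)$. Define $\tilde q$ in the same way, so that $\tilde q_{m+1}=f_\omega'(v)$. Together with the first-order conditions, this gives
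$$q_{i+1}=q_i+\phi_i'(g_i),\qquad\tilde q_{i+1}=\tilde q_i+\omega_i\phi_i'(\tilde g_i),\qquad0\le i\le m .$$

Suppose that $\tilde q_{m+1}>q_{m+1}$. Let $s$ be the last index with $\tilde q_s\le q_s$, which exists because $\tilde q_0=q_0$. For $s<i\le m$ we have $\tilde q_i>q_i$. Since $\rho_i'$ is nondecreasing, this implies
$$\tilde g_i-\tilde g_{i-1}>g_i-g_{i-1}.$$
Both paths end at $v$, so $\tilde g_i\le g_i$ for $s\le i\le m$. Since $\phi_i'$ is nondecreasing and $\omega_i\ge0$,
$$\tilde q_{m+1}-q_{m+1}\le\sum_{i=s}^m\big(\omega_i\phi_i'(\tilde g_i)-\phi_i'(g_i)\big)\le\sum_{i=s}^m(\omega_i-1)\phi_i'(g_i).$$
If $\tilde q_{m+1}<q_{m+1}$, the same argument applies with the inequalities reversed. In all cases,
$$|f_\omega'(v)-f_{\mathbf 1}'(v)|\le\max_s\Big|\sum_{i=s}^m(\omega_i-1)\phi_i'(g_i)\Big| .$$

The right side involves only the deterministic path $g$. Its summands are independent and centered, with variance at most $1/\pi$. By Doob's inequality, its norm is at most $2\sqrt{(m+1)/\pi}$. The claim follows from $\operatorname{osc}(f_\omega-f_{\mathbf 1})\le\int_0^1|f'_\omega-f'_{\mathbf 1}|$ and Minkowski's inequality. ∎

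### A.4 Proof of Theorem 1

Call $I$ *crossable* if it has a nondecreasing path from $0$ to $1$ and a nonincreasing path from $1$ to $0$, each with total penalty at most $|I|$. By scaling increments, a crossable interval joins any two states with penalty at most $|I|$.

Working from the left, let each stratum be the shortest crossable interval that starts where the previous stratum ends. If there is none, let the remainder be the last stratum. We verify the conditions of Proposition 1 with $p=0$. Constant paths have no penalty, so $0\le F(I)\le|I|$ and $0\le D(A,B)\le|A|+|B|$. Zero therefore serves as every label-free estimate.

**Condition 1.** Let $m=|S|$. If $m=1$, request the label. Otherwise, let $\mathcal G$ be the set of paths on $S$ with penalty at most $m$. This set is known and contains every optimal path.

Let $S^\circ$ be $S$ without its last step. It is not crossable, and by symmetry we may assume that the upward path is missing. Suppose that some $g\in\mathcal G$ has upward variation $U\ge2$ on $S^\circ$. Keep its positive increments and divide them by $U$. This gives a nondecreasing path from $0$ to $1$ with penalty at most $m/2\le|S^\circ|$, a contradiction. So on $S^\circ$, every $g\in\mathcal G$ has upward variation below $2$ and downward variation below $3$. Its total variation on $S$ is at most $6$.

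Request each label independently with probability $\pi$, and define $\omega$ as in Proposition 2. Minimize the weighted objective over $\mathcal G$. The error is at most $\sup_{g\in\mathcal G}|\sum_i(\omega_i-1)\phi_i(g_i)|$. Write $\phi_i=\phi_i(0)+\psi_i$. By symmetrization and contraction, the norm of this supremum is at most
$$\sqrt{m/\pi}+4\,\Big\|\sup_{g\in\mathcal G}\Big|\sum_i\epsilon_i\omega_ig_i\Big|\Big\| .$$
Summation by parts bounds the last supremum by $7\max_t|\sum_{i\le t}\epsilon_i\omega_i|$. By Doob's inequality, the error has norm at most $57\sqrt{m/\pi}$. Take $\pi=\min\{1,57^2/(\delta^2m)\}$, noting that there is no error when $\pi=1$.

**Condition 2.** The function $f_A$ has the form in Proposition 2, with $\phi_0=0$. After reversing time, so does $\bar f_B$, with $\phi_m=0$. Thus $O(\delta^{-2})$ labels estimate them with oscillation errors of norm at most $\delta|A|$ and $\delta|B|$. Now apply (2).

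**Condition 3.** The stratum $S$ is not the last one, so it is crossable. Follow an optimal path for $A$ until $S$ begins. Then cross $S$ to the first state of an optimal path for $B$. The crossing has penalty at most $|S|$ and loss at most $|S|$, so $0\le D(A,B)\le2|S|$.

No sampling decision depends on a label, so the estimator is non-adaptive. ∎

### A.5 Proof of Corollary 1

The loss class has $\eta$-entropy $O((L+1)/\eta)$ in the supremum norm. By the entropy integral bound [19], the expected uniform deviation between pool loss and population loss is $O(\sqrt{(L+1)/n})$. For a suitable $n=O((L+1)\varepsilon^{-2})$, this deviation is at most $\varepsilon/2$ with probability at least $8/9$.

Sort the pool and set $\phi_t=\ell(\cdot,Y_t)$ and $\rho_1=0$. For $t\ge2$, let $\rho_t(z)$ be $0$ if $|z|\le L(X_t-X_{t-1})$ and $\infty$ otherwise. By linear interpolation, the sequences $(g_1,\dots,g_n)$ of finite cost are exactly the restrictions of members of $\mathcal H$ to the pool. Hence $F(0,n]/n$ is the optimal pool loss.

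Apply Theorem 1 with $\delta=\varepsilon/6$, and stop if the number of labels exceeds nine times the bound on its mean. By Chebyshev's and Markov's inequalities, the total failure probability is at most $3/9$. ∎

### A.6 Proof of Theorem 2

We induct on $w$. For $w=1$, we have $C_I=K_I+\sum_{t\in I}E_t$. Sample each label with probability $\min\{1,16/(\delta^2n)\}$ and use inverse-probability weights. Doob's inequality gives the claim.

Now let $w\ge2$, and assume the theorem for width $w-1$, with exponent $p=9(w-2)$. Say that $M$ is an *$\eta$-sketch* of $P$ if $\operatorname{osc}(M-P)\le\eta$. For example, $K_I$ is an $|I|$-sketch of $C_I$.

The first lemma shows that an interval that remembers its initial state splits into narrower chains.

**Lemma A.2.** *Let $m=t-s$. Suppose that we are given $\eta$-sketches $M_r$ of $C_{(s,r]}$ for all $r\in(s,t]$, and that $\Delta(M_t)\ge16\eta>0$. For any $\delta\in(0,1]$, we can estimate all these matrices so that the largest entrywise error has norm at most $\delta m$. The expected number of labels is $O(\delta^{-2}\Lambda(\delta)^p)$, even if the $M_r$ are not valid sketches.*

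*Proof.* If $\delta m<4$, request all the labels. Otherwise, treat each $u\in\mathcal V_s$ in turn. By the triangle inequality, there is a $u'$ with $\operatorname{osc}(M_t(u',\cdot)-M_t(u,\cdot))\ge8\eta$. Put
$$\psi_r=C_{(s,r]}(u',\cdot)-C_{(s,r]}(u,\cdot),\qquad\hat\psi_r=M_r(u',\cdot)-M_r(u,\cdot).$$
Then $|\hat\psi_r-\psi_r|\le\eta$. Let $\theta=(\max\hat\psi_t+\min\hat\psi_t)/2$, and define
$$\mathcal V_r^+=\{v:\hat\psi_r(v)\ge\theta\},\qquad\mathcal V_r^-=\{v:\hat\psi_r(v)<\theta+2\eta\}.$$

By Lemma A.1(b), $\max\psi_r\ge\max\psi_t$ and $\min\psi_r\le\min\psi_t$. It follows that $\max\hat\psi_r\ge\theta+2\eta$ and $\min\hat\psi_r\le\theta-2\eta$. Both sets are therefore nonempty proper subsets of $\mathcal V_r$, and they define two chains of width $w-1$ on layers $s+1,\dots,t$. If invalid sketches make this conclusion fail, we return the matrices $K_{(s,r]}$.

Let $u,v_{s+1},v_{s+2},\dots$ be an optimal path from $u$ to any state. Each step increases the optimal cost from $u$ by exactly the cost of the step. It increases the optimal cost from $u'$ by at most that amount. So $\psi_r(v_r)$ is nonincreasing in $r$. Once $\hat\psi_r(v_r)<\theta$, every later value is below $\theta+2\eta$.

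Hence the path lies first in the sets $\mathcal V^+$ and afterwards in the sets $\mathcal V^-$, where either phase may be empty. Minimizing over the time of the change and the endpoints of the phases expresses $C_{(s,r]}(u,v)$ as a minimum of sums. Each sum has at most two single-step costs, and at most one interval cost from each narrower chain.

Replace the single-step costs by their known parts, at an error of at most $2\le\delta m/2$. Estimate the interval costs by the induction hypothesis at accuracy $\delta/(4w)$. There are at most $2w$ narrower chains over all $u$, so together they contribute an error of norm at most $\delta m/2$. ∎

The second lemma produces the sketches. It extends them one block at a time and uses Lemma A.2 to stop errors from accumulating.

**Lemma A.3.** *With $O(\delta^{-2}\Lambda(\delta)^{p+1})$ labels in expectation, we can compute matrices $M_I$ for all intervals $I$ such that $\|\max_I\operatorname{osc}(M_I-C_I)\|\le\delta n$.*

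*Proof.* We define a recursive procedure that takes $(I,\tau)$ and returns $\tau$-sketches for all subintervals of $I$. Let $\kappa=10^5$. If $|I|\le\tau$, it returns the known matrices. Otherwise, if $|I|<\kappa$, it requests all labels in $I$.

In the remaining case, split $I$ at points $s_0<\dots<s_\kappa$ into blocks of length at most $2|I|/\kappa$. Put $\sigma=\tau/100$, and call the procedure on each block with tolerance $\sigma$.

**Scans.** For each $a<\kappa$, scan to the right from $s_a$. At the start of stage $j$ we hold $\sigma$-sketches of $C_{(s_a,r]}$ for all $r\in(s_a,s_j]$. The recursive call supplies these for $j=a+1$. If $j=\kappa$, the scan ends. Otherwise:

1. Multiply the sketch at $s_j$ by the sketches from the next block. This gives $2\sigma$-sketches for all $r\le s_{j+1}$.
2. If the sketch at $s_{j+1}$ has $\Delta<32\sigma$, end the scan there.
3. Otherwise, *refresh*: apply Lemma A.2 with $\eta=2\sigma$ and new randomness to obtain $\sigma$-sketches for all $r\le s_{j+1}$. Go to stage $j+1$.

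Assume for now that all refreshes succeed. Let $e_a$ be the endpoint of the scan from $s_a$. We have $2\sigma$-sketches of $C_{(s_a,r]}$ for all $r\le e_a$. If $e_a<s_\kappa$, then Lemma A.1(a) gives $\Delta(C_{(s_a,e_a]})\le36\sigma$.

**Beyond the end of a scan.** Let $r>e_a$, and let $b\ge a$ be the largest index with $e_b<r$. Since $e_{\kappa-1}=s_\kappa$, we have $b\le\kappa-2$ and
$$s_{b+1}\le e_b<r\le e_{b+1}.$$
Put $P=C_{(s_a,e_a]}$ and $Q=C_{(s_b,r]}$. Then $\Delta(P)\le36\sigma$, and $\Delta(Q)\le36\sigma$ by Lemma A.1(b). We have a $2\sigma$-sketch $\hat P$ of $P$. The factorization $Q=C_{(s_b,s_{b+1}]}\otimes C_{(s_{b+1},r]}$ gives a $3\sigma$-sketch $\hat Q$ of $Q$.

The matrix $P$ is a left factor of $C_{(s_a,r]}$, and $Q$ is either a right factor of it or equal to it. Fix a column $v_0$ of $P$ and a row $u_0$ of $Q$. By Lemma A.1(c),
$$C_{(s_a,r]}(u,v)-P(u,v_0)-Q(u_0,v)$$
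has oscillation at most $36\sigma$ in each variable separately, and so at most $72\sigma$ overall. Therefore $\hat P(u,v_0)+\hat Q(u_0,v)$ is a $77\sigma$-sketch of $C_{(s_a,r]}$.

Every subinterval of $I$ either lies in one block, or is a suffix of a block followed by some $(s_a,r]$. All subintervals thus have sketches with error at most $78\sigma\le\tau$.

**Cost.** Start from $((0,n],\delta n)$. The sum of $(|I|/\tau)^2$ over the children of a call is at most $\kappa(200/\kappa)^2=0.4$ times its value at the parent. The sum over all calls is therefore at most $2\delta^{-2}$. Only calls with $|I|>\tau$ request labels, so there are at most $2\delta^{-2}$ such calls. Each makes at most $\kappa^2$ refreshes, and each has $|I|/\tau\le1/\delta$.

To refresh, run Lemma A.2 with error norm at most $\sigma/4$. With probability at least $3/4$, all entries are then correct to within $\sigma/2$. Take the entrywise median of $O(\Lambda(\delta))$ independent runs. Given that the earlier refreshes succeeded, this fails with probability at most $\delta^4/(2\kappa^2)$. Each call uses $O((|I|/\tau)^2\Lambda(\delta)^{p+1})$ labels in expectation, apart from its children. Summing over calls gives the stated cost.

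All refreshes succeed with probability at least $1-\delta^2$. Finally, replace $M_I$ by $K_I$ whenever $\operatorname{osc}(M_I-K_I)>2n$. This changes nothing on success, and always limits the error to $3n$. The mean squared error is at most $10\delta^2n^2$. ∎

By Lemma A.3 and (2), every $D(A,B)$ is $(p+1)$-estimable at scale $|A|+|B|$. Its label-free estimate is the same term computed from $K$.

**The optimum of one interval.** Define strata from the left. A stratum starting at $s$ ends at the first $t$ with $\Delta(K_{(s,t]})<16(t-s)$, or at $n$ if there is no such $t$. We check the remaining conditions of Proposition 1.

For condition 1, let $S=(s,t]$. If $|S|=1$, request the label. Otherwise $\Delta(K_{(s,t-1]})\ge16\eta$ with $\eta=t-1-s$, and the known matrices on $(s,t-1]$ are $\eta$-sketches. Lemma A.2 estimates $C_{(s,t-1]}$, and one more label gives $C_t$. So $F(S)$ is $p$-estimable at scale $|S|$.

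For condition 3, the stratum $S$ is not the last one. Hence $\Delta(K_S)<16|S|$ and $\Delta(C_S)<18|S|$. Let $f_A^K$ be $f_A$ computed from $K$. By Lemma A.1(c), $f_A$ differs from a fixed row of $C_S$ by oscillation at most $18|S|$. Likewise $f_A^K$ differs from the same row of $K_S$ by oscillation at most $16|S|$. Therefore
$$\operatorname{osc}(f_A-f_A^K)\le35|S|.$$
The same argument with columns gives $\operatorname{osc}(\bar f_B-\bar f_B^K)\le35|S'|$, unless $S'$ is the last stratum. In that case $B=S'$ and the bound is immediate. Condition 3 now follows from (2).

Applying Proposition 1 to subchains, we conclude that every $F(I)$ is $(p+5)$-estimable at scale $|I|$.

**All intervals at once.** Let $R=\lceil\log_2(2/\delta)\rceil$. If $n<2^R$, request all the labels. Otherwise, split $(0,n]$ into $2^R$ cells of length at most $\delta n$, and build a complete binary tree on them. Assign $F$ to the leaves and $D$ to the internal nodes, and order the nodes by right endpoint. Apply both Lemma 1 and Lemma A.3 at accuracy $\delta/(R+1)$. This uses $O(\delta^{-2}\Lambda(\delta)^{p+9})$ labels in expectation.

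A prefix $(0,t]$ consists of at most $R$ maximal tree nodes and a remainder inside one cell. Thus $F(0,t]$ is the sum of three parts:

- the optima of those nodes, whose total is one of the partial sums estimated by Lemma 1;
- the optimum of the remainder, which $K$ determines to within $\delta n$;
- at most $R$ interface terms, which the sketches estimate through (2).

For each part, the maximum error over $t$ has norm $O(\delta n)$. Next, for $s>0$,
$$F(s,t]=F(0,t]-F(0,s]-D((0,s],(s,t]),$$
so we obtain estimates $\hat F(I)$ for all $I$ with the same guarantee. Finally, set $\hat C_I=\hat F(I)+M_I-\min M_I$. Its entrywise error is at most $|\hat F(I)-F(I)|+\operatorname{osc}(M_I-C_I)$. Since $p+9=9(w-1)$, the induction is complete. ∎

### A.7 Proof of Corollary 2

On $n\ge k$ examples, $\mathcal H_k$ has at most $(en/k)^kw^{k+1}$ loss patterns. By symmetrization and the maximal inequality for finite classes [19], a pool of the stated size has uniform deviation at most $\varepsilon/2$ with probability at least $8/9$.

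Sort the pool by score. Take states $1,\dots,w$ and $E_t(u,v)=\ell(h_v(X_t),Y_t)$, with $K_1=0$. Charge $\lambda$ for a switch between distinct scores. Charge $2n$ for a switch between equal scores, so that no optimal path makes one. Let $F_\lambda$ be the optimal cost, and let $\mathrm{OPT}$ be the least total pool loss in $\mathcal H_k$.

**The duality gap.** The function $G(\lambda)=F_\lambda-\lambda k$ is concave and piecewise linear, and $G\le\mathrm{OPT}$. Since $G(0)\ge0$ and $F_\lambda\le n$, it has a maximizer $\lambda^*\in[0,n/k]$ over $\lambda\ge0$. Its right derivative there is nonpositive, so some optimal path at $\lambda^*$ has at most $k$ switches. If $\lambda^*=0$, this gives $\mathrm{OPT}=G(0)$.

Otherwise the left derivative is nonnegative, so some optimal path has at least $k$ switches. Splice a prefix of one of these paths to a suffix of the other, between two distinct scores. The two complementary splices have total cost at most $2F_{\lambda^*}+2\lambda^*$. Each therefore costs at most $F_{\lambda^*}+2\lambda^*$.

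Moving the splice past one group of equal scores changes the number of switches by at most two. Some splice, possibly a trivial one, thus has $k-1$ or $k$ switches. Its loss is at most $G(\lambda^*)+3\lambda^*$. Hence
$$0\le\mathrm{OPT}-\max G\le3n/k .$$

**Maximizing $G$.** Run $R=O(\Lambda(\varepsilon))$ rounds of ternary search on $[0,n/k]$, until the interval has length at most $\varepsilon n/(8k)$. In each round, estimate $G$ at the two trisection points to within $\eta=\varepsilon n/(16R)$. Discard the outer third next to the smaller estimate. By concavity, this lowers the maximum over the remaining interval by at most $2\eta$.

Since $F_\lambda$ is nondecreasing, the value of $G$ at the right endpoint of the final interval is within $\varepsilon n/8$ of its maximum on that interval. Estimate this value and divide by $n$. The result is within $\varepsilon/2$ of $\max G/n$.

For each evaluation, use the median of $O(\log(2R))$ runs of Theorem 2, so that all evaluations succeed with probability at least $8/9$. The expected number of labels is $O(\varepsilon^{-2}\Lambda(\varepsilon)^{9(w-1)+4})$. Truncate as in §A.5. The last claim follows by using $\varepsilon/2$ in place of $\varepsilon$. ∎

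### A.8 Proof of Proposition 3

Let $Y\sim\mathrm{Bernoulli}(\theta)$ be independent of $X$, with $\theta\in\{1/4,\ 1/4+3\varepsilon\}$. In both problems the constant predictor $0$ is optimal, so $\mathrm{opt}(\mathcal H)=\theta$. An $\varepsilon$-accurate estimate identifies $\theta$. The pool carries no information about $\theta$, and each new label adds $O(\varepsilon^2)$ to the Kullback–Leibler divergence between the two transcripts. Pinsker's inequality gives the bound. ∎

### A.9 Proof of Proposition 4

We use recursive secret sharing. A related recursive substitution appears in the edit distance lower bound of [2].

Take a large multiple $d$ of $20$ with $d/20\ge60^\gamma$. There are subspaces $\mathcal C_0\subset\mathcal C\subset\mathbb F_2^d$, of dimensions $d/2$ and $d/2+1$, such that neither $\mathcal C$ nor $\mathcal C_0^\perp$ contains a nonzero word of weight at most $d/20$. Indeed, there are at most $2^{0.29d}$ such words. For a uniformly random pair of subspaces, each word lies in $\mathcal C\cup\mathcal C_0^\perp$ with probability at most $3\cdot2^{-d/2}$.

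Put $\mathcal C_1=\mathcal C\setminus\mathcal C_0$. Words from $\mathcal C_0$ and $\mathcal C_1$ differ in at least $d/20$ places. Any $d/20$ coordinates of a uniform word from either set are uniform.

Encode a bit $b$ by a uniform word of $\mathcal C_b$. Then encode each of its bits independently, and continue for $r$ levels, giving a string of length $n=d^r$. By induction, every encoding of $1$ is at distance at least $(d/20)^r$ from every encoding of $0$.

Any set of fewer than $(d/20)^r$ coordinates has the same distribution for $b=0$ and $b=1$. To see this, note that fewer than $d/20$ top-level blocks contain $(d/20)^{r-1}$ or more of the coordinates. The bits of those blocks are uniform. By induction, the coordinates seen in each other block have a distribution that does not depend on its bit.

The probability of a transcript of an adaptive algorithm is determined by the distribution of the coordinates read in that transcript. So no algorithm with fewer than $(d/20)^r$ queries can distinguish the two cases.

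The encodings of $0$ are recognized by a layered automaton of width at most $2^{dr}$, which stores the partial word at each level. Apply Example 2 with $\varepsilon=20^{-r}/3$. The distance is $0$ when $b=0$ and at least $3\varepsilon n$ when $b=1$. The width is at most $\varepsilon^{-d}$, and $(d/20)^r\ge60^{\gamma r}\ge\varepsilon^{-\gamma}$. ∎
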